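# The sharp boundary for multiple change point detection in high-dimensional logistic and probit models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the smallest rotation of the decision boundary that can be detected in high-dimensional logistic and probit regression with multiple change points. The result is non-asymptotic. It covers every dimension and spacing, every sparsity of the coefficients and of their changes, and all signal strengths from order one to perfect separation. The squared angle times the spacing must exceed the product of two quantities: the complexity of the change, and the misclassification rate attainable from one segment. Hence the coefficients that do not change act as additional label noise. For nearly separable data, the boundary can lie polynomially below both the rate of covariance scanning and the error of estimating the coefficients. An adaptive polynomial-time procedure attains it without knowing the covariate distribution. We also obtain the optimal localization rate, which can be polynomially slower than the rate available when the coefficients are known.

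## 1. INTRODUCTION

Classification rules are often fitted to data ordered by time or age, and the best rule may change along the sequence. The most consequential case is a rule that predicts well, depends on many covariates, and changes in only a few of them. This article asks how small such a change can be and still be found.

Let $(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, be independent, with
$$
\mathbb P(Y_i=1\mid X_i)=F\big(X_i^\top\beta(j)\big)\quad\text{for }\tau_{j-1}<i\le\tau_j,\quad j=1,\dots,\tilde k+1. \tag{1}
$$
Here $F$ is the logistic or normal distribution function, and $\beta(j)\neq\beta(j+1)$. The number $\tilde k\ge0$ and the integer locations $0=\tau_0<\tau_1<\dots<\tau_{\tilde k+1}=n$ are unknown.

Wang, Liu, Zhang & Liu (2023) introduced multiple change point estimation for high-dimensional generalized linear models, with (1) as the leading example. They combined Lasso fits with dynamic programming or binary segmentation, and stated consistency with a location error of order $\sqrt{n\log p}$ observations. Their jump condition forces the Euclidean norm of the coefficients to diverge with the sparsity. Their setting therefore leads to nearly separable data, where the curvature of the likelihood degenerates. This is the regime in which we find a new rate.

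Sharp theory has concentrated on other models. Detection boundaries for Gaussian means are due to Liu, Gao & Samworth (2021) and Pilliat, Carpentier & Verzelen (2023). For linear regression, see Rinaldo et al. (2021) and Xu et al. (2024). Gao & Wang (2022) removed the unchanged coefficients by a projection when $p<n$. Cho & Li (2025) obtained nearly matching bounds for one sparse or dense change by scanning the vectors $Y_iX_i$. For generalized linear models, Arpino & Venkataramanan (2026) derived exact asymptotics for weighted estimators when $n/p$ and the signal strength converge. Diverging signal strength has been studied for estimation from homogeneous samples (Hsu & Mazumdar, 2024; Kuchelmeister & van de Geer, 2024; Chen & Mazumdar, 2026). We know of no earlier change point boundary in that regime.

To describe the answer, suppose the coefficient vectors are $s_0$-sparse with norm $1/\sigma\ge1$, where $s_0=p$ is allowed. Suppose the segments have length at least $\Delta$, and a change alters $s$ coefficients and turns the coefficient vector through an angle of order $\theta$. With $L=\log(n/\Delta)$, the boundary is
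$$
\Delta\theta^2\;\asymp\;\underbrace{\Big\{s\log\Big(1+\frac{\sqrt{pL}}{s}\Big)+L\Big\}}_{\psi}\;\times\;\underbrace{\min\Big\{1,\ \sigma+\frac{s_0\log(ep/s_0)+L}{\Delta}\Big\}}_{\eta}. \tag{2}
$$
The factor $\psi$ is the one found for Gaussian means by Pilliat, Carpentier & Verzelen (2023). The factor $\eta$ is the new feature. It is the order of the misclassification rate attainable from one segment. The contributions are as follows.

- We give a procedure that detects every change above (2) and makes no false detection. It adapts to $s$, $s_0$, $\sigma$, $\Delta$ and $\tilde k$. Its cost is essentially that of $\log^2 n$ penalized fits to the full sample.
- We prove that below (2) no method can determine the number of change points. This holds even for standard Gaussian covariates and known $\sigma$, however small.
- We show that the optimal location error is of order $\eta/\theta^2+1/\theta$ observations.

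Several ingredients come from earlier work. Restriction to a band around a preliminary classifier is the margin-based localization of Balcan, Broder & Zhang (2007) and Awasthi, Balcan & Long (2017). Our preliminary fit is an auxiliary device. It combines the normalization of Plan & Vershynin (2013a) with the perceptron loss analyzed by Hsu & Mazumdar (2024). Screening before a quadratic test follows Carpentier et al. (2019). Retaining the shortest significant intervals follows Pilliat, Carpentier & Verzelen (2023) and Fryzlewicz (2024), and plug-in refinement appears in Kaul, Jandhyala & Fotopoulos (2019).

The main difficulty is the lower bound, because the usual chi-squared calculations rely on label noise. We show that the posterior distribution of the unchanged coefficients supplies the missing noise. The proof uses the Fourier argument for smoothness of random projections (Kaufman, 1968; Peres & Schlag, 2000). We then combine a truncated second moment argument (see Ingster, Tsybakov & Verzelen, 2010) with Gaussian hypercontractivity. A symmetrization over time handles a growing number of change points.

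Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Notation

We write $\|a\|$, $\|a\|_1$ and $\|a\|_0$ for the Euclidean norm, the $\ell_1$ norm and the number of nonzero entries of $a$. The vector $a_S$ keeps the coordinates in $S$, and $\|a\|_{(m)}=\max_{\#S=m}\|a_S\|$. An interval *contains* the change point $\tau$ if it contains both $\tau$ and $\tau+1$.

Fix an error level $\alpha\in(0,1)$. Let $s_0\le p$ be an upper bound on $\max_j\|\beta(j)\|_0$, and put $d=s_0\log(ep/s_0)$ and $w(j)=\beta(j)/\|\beta(j)\|$. For the $j$th change point, define
$$
\theta_j=\|w(j+1)-w(j)\|,\qquad s_j=\|\beta(j+1)-\beta(j)\|_0,\qquad \Delta_j=\min(\tau_j-\tau_{j-1},\tau_{j+1}-\tau_j),
$$
$$
\sigma_j=\frac1{\min(\|\beta(j)\|,\|\beta(j+1)\|)},\qquad L_j=\log\frac{en}{\alpha\Delta_j},\qquad \eta_j=\min\Big\{1,\sigma_j+\frac{d+L_j}{\Delta_j}\Big\}.
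$$
Finally, let
$$
\psi(s,L)=s\log\big(1+\sqrt{pL}/s\big)+L,\qquad \bar\psi(s,L)=s\log(ep/s)+L .
$$

### 2.2. New Estimation and Algorithms

A *window* of scale $\ell\in\{2,4,8,\dots\}$ is an interval $(u,u+6\ell]\subset(0,n]$, where $u$ is a multiple of $\ell/2$. Split it into consecutive blocks $B_1,\dots,B_6$ of length $\ell$, and put $t=2\log\{4n/(\alpha\ell)\}$. Each window is tested in three steps, none of which uses $B_4$. The only tuning constant is $A>0$.

**Step 1** (Fit a classifier and measure its error). For $k=0,\dots,\log_2\ell$, solve the linear program
$$
\hat b_k\in\arg\min_b\Big\{\frac1\ell\sum_{i\in B_1}(-Y_iX_i^\top b)_++\lambda_k\|b\|_1:\ \frac1\ell\sum_{i\in B_1}Y_iX_i^\top b=1\Big\},\qquad\lambda_k=\frac{2^k}{\ell}. \tag{3}
$$
Compute
$$
E_k=\ell^{-1}\big[\#\{i\in B_2\cup B_6:Y_iX_i^\top\hat b_k\le0\}+t+k\big].
$$
For an index $k$ minimizing $E_k$, set $\hat a=\hat b_k/\|\hat b_k\|$ and $h=\min(1,E_k)$.

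**Step 2** (Keep the observations near the decision boundary). Retain the vectors $Y_iX_i$ for which $|\hat a^\top X_i|\le h$. Denote those from $B_3$ by $Z_1^-,Z_2^-,\dots$ and those from $B_5$ by $Z_1^+,Z_2^+,\dots$. Let $\nu$ be the largest integer such that both lists have at least $3\nu$ members. If $\nu=0$, do not reject. Otherwise form
$$
U_r=\nu^{-1/2}\sum_{i=r\nu+1}^{(r+1)\nu}(Z_i^+-Z_i^-),\qquad r=0,1,2 .
$$

**Step 3** (Screen and test). For $k=0,\dots,\lfloor\log_2p\rfloor$, let $S_k$ index the $m_k=\lfloor p/2^k\rfloor$ entries of $U_0$ that are largest in absolute value. Reject if, for some $k$,
$$
U_{1,S_k}^\top U_{2,S_k}>A\big\{\sqrt{m_k(t+k)}+t+k\big\}. \tag{4}
$$

A small rotation affects only labels near the decision boundary. Step 2 preserves this signal while multiplying the variance by a factor of order $h$. Step 1 makes $h$ as small as the accuracy of the classifier permits.

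**Algorithm 1.** Detection of multiple change points.

1. Test every window.
2. Visit the rejected windows in order of increasing length. Report a window if it is disjoint from all those already reported.
3. Output the reported windows and their number $\hat k$.

**Algorithm 2.** Refinement of the locations.

1. Let $\tilde\tau_1<\dots<\tilde\tau_{\hat k}$ be the midpoints of the reported windows, with $\tilde\tau_0=0$ and $\tilde\tau_{\hat k+1}=n$. Carry out the remaining steps for each $j\le\hat k$.
2. Let $\ell$ be the largest power of two not exceeding $\min(\tilde\tau_j-\tilde\tau_{j-1},\tilde\tau_{j+1}-\tilde\tau_j)/10$. Take a window of scale $\ell$ whose block $B_4$ has its midpoint within $\ell/4$ of $\tilde\tau_j$. If there is none, or if it has $\nu=0$, output $\hat\tau_j=\tilde\tau_j$.
3. Otherwise let $\bar Z^\pm$ be the mean of $Z_1^\pm,\dots,Z_\nu^\pm$. Choose $\hat m$ to maximize $\|\bar Z^+-\bar Z^-\|_{(m)}-A\{\bar\psi(m,t)/\nu\}^{1/2}$. Let $\hat v$ be an $\hat m$-sparse unit vector maximizing $\hat v^\top(\bar Z^+-\bar Z^-)$.
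4. Output
$$
\hat\tau_j\in\arg\min_{m\in B_4}\sum_{i\in B_4,\,i\le m}\phi_i,\qquad \phi_i=\hat v^\top\Big(Y_iX_i-\frac{\bar Z^++\bar Z^-}2\Big)\mathbf 1\{|\hat a^\top X_i|\le h\}.
$$

Let $\mathrm{LP}(\ell)\ge\ell p$ be the cost of solving (3), and suppose $\mathrm{LP}(\ell)/\ell$ is nondecreasing. There are at most $2n/\ell$ windows of scale $\ell$. The total cost is therefore $O\{\log^2(n)\,\mathrm{LP}(n)+np\log p\}$.

## 3. THEORETICAL PROPERTIES

### 3.1. Basic Assumptions

Throughout, $p\ge3$ and $K\ge1$ is a fixed constant.

**Assumption A** (link). $F$ is the standard logistic or standard normal distribution function, and $\|\beta(j)\|\ge1$ for every $j$.

**Assumption B** (design). The $X_i$ are independent copies of a vector $X$ with two properties.

- (B1) For all unit vectors $a,v$ and all $h>0$, $\mathbb E[\exp\{(v^\top X)^2/K^2\}\mathbf 1\{|a^\top X|\le h\}]\le K\min(h,1)$.
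- (B2) The projection of $X$ on any three-dimensional subspace has a density that is at least $1/K$ on the centred ball of radius $1/K$.

**Assumption C** (rotation at $\tau_j$). $\sigma_j\|\beta(j+1)-\beta(j)\|\le K\theta_j$.

Assumption A places no upper bound on the coefficients. Assumption B holds for $N(0,\Sigma)$ whenever the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The procedure uses neither $F$ nor $\Sigma$.

Assumption C excludes changes that mainly rescale the coefficients, since rescaling leaves the Bayes classifier unchanged. It holds with $K=1$ when the two norms are equal. It also holds when the unchanged coordinates carry a fixed fraction of each norm.

### 3.2. Main Results

**Theorem 1.** *Suppose Assumptions A and B hold. There are constants $A$ and $C_0$, depending only on $K$, such that Algorithm 1 has the following properties with probability at least $1-\alpha$.*

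1. *Every reported window contains a change point.*
2. *Every $\tau_j$ that satisfies Assumption C and*
$$
\Delta_j\theta_j^2\ge C_0\,\psi(s_j,L_j)\,\eta_j \tag{5}
$$
*is contained in a reported window of length at most $\Delta_j/100$.*

*In particular, $\hat k=\tilde k$ on this event if all change points satisfy these conditions.*

Condition (5) is local, so weak changes elsewhere do not obscure $\tau_j$. The next result concerns the refined locations.

**Theorem 2.** *Suppose Assumptions A and B hold, and that every change point satisfies Assumption C and $\Delta_j\theta_j^2\ge C_0\bar\psi(s_j,L_j)\eta_j$. For suitable $A$, $C_0$ and $C$ depending only on $K$, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\hat k=\tilde k$ and such that, for all $j$ and $x>0$,*
$$
\mathbb P\Big(\mathcal E\cap\Big\{|\hat\tau_j-\tau_j|\ge Cx\Big(\frac{\eta_j}{\theta_j^2}+\frac1{\theta_j}\Big)\Big\}\Big)\le Ce^{-x}.
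$$

The conditions of Theorems 1 and 2 are of the same order when $s_j\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

We now turn to optimality. Fix integers $3\le s_0\le p$, $1\le s\le\min(2s_0,p)$, $\Delta\ge1$ and $n\ge3\Delta$, and fix $\sigma\in(0,1]$. Let $\mathcal P(\theta)$ be the class of problems (1) with the following properties.

- The covariates are $N(0,I_p)$, and every segment has length at least $\Delta$.
- Every $\beta(j)$ is $s_0$-sparse with norm $1/\sigma$.
- Some change points with $\theta_j\ge1$ may be disclosed to the statistician. All the others satisfy $s_j\le s$ and $\theta_j\ge\theta$.

Define $\mathcal R(\theta)=\inf_{\hat k}\sup_{\mathcal P(\theta)}\mathbb P(\hat k\ne\tilde k)$.

**Theorem 3.** *Let $\psi$ and $\eta$ be as in (2). For either link, there are absolute constants $C$ and $c_1>0$ such that:*

1. *if $\theta^2\ge C\psi\eta/\Delta$, then $\mathcal R(\theta)\le1/10$, and Algorithm 1 yields an estimator achieving this;*
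2. *if $0<\theta^2\le c_1\min(1,\psi\eta/\Delta)$, then $\mathcal R(\theta)\ge1/4$.*

In the lower bound, the disclosed changes prevent the coefficients from being learned from distant segments. None are used when $n<6\Delta$. In the upper bound, disclosure is unnecessary when $d+L$ is at most a small multiple of $\Delta$, because every change with $\theta_j\ge1$ then satisfies (5).

Table 1 lists some special cases.

TABLE 1: Order of the smallest detectable angle when $n\asymp\Delta$, $d\le n$, and $\sigma\le d/n$ in the separable cases.

| Signal strength | Coefficients | Change | Angle |
|---|---|---|---|
| $\sigma\asymp1$ | any | one coefficient | $\sqrt{\log(p)/n}$ |
| $\sigma\ge d/n$ | any | one coefficient | $\sqrt{\sigma\log(p)/n}$ |
| separable | $s_0$-sparse | one coefficient | $\sqrt{s_0\log(ep/s_0)\log p}\,/\,n$ |
| separable | dense | one coefficient | $\sqrt{p\log p}\,/\,n$ |
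| separable | dense | dense | $p^{3/4}/n$ |

There are two natural benchmarks for separable data. The analogue of the covariance scanning rate of Cho & Li (2025) is $\sqrt{\psi/n}$. The error of estimating a coefficient direction is $d/n$. The boundary $\sqrt{\psi d}/n$ is smaller than both whenever $\psi\ll d\ll n$. For example, with $s_0=p=\sqrt n$ and $s=1$, both benchmarks are at least $n^{-1/2}$, while the boundary is $n^{-3/4}\sqrt{\log n}$.

The last result shows that the rate in Theorem 2 cannot be improved, even when the changing coordinate is known.

**Theorem 4.** *Let $n\ge3$, $3\le s_0\le p$ and $\sigma,\theta\in(0,1]$, and put $\eta_0=\min(1,\sigma+d/n)$. Consider the models with $N(0,I_p)$ covariates, $s_0$-sparse coefficients of norm $1/\sigma$, and exactly one change point, which has $\Delta_1\ge\lfloor n/3\rfloor$, $s_1=1$ and $\theta_1=\theta$. For an absolute constant $c>0$,*
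$$
\inf_{\hat\tau}\sup\ \mathbb P\Big(|\hat\tau-\tau_1|\ge\frac12\Big\lfloor c\min\Big\{n,\frac{\eta_0}{\theta^2}+\frac1\theta\Big\}\Big\rfloor\Big)\ge\frac14 .
$$

With known coefficients, separable data reveal the change within $O(1/\theta)$ observations, the waiting time for a label on which the two classifiers disagree. If $\sqrt{d\log p}/n\ll\theta\ll d/n\le1$, the change can still be located consistently with unknown coefficients. The optimal error is then larger by the factor $d/(n\theta)$.

## 4. SUMMARY

The detection boundary for model (1) is the complexity of the change multiplied by the attainable misclassification rate. The same misclassification rate governs localization. Both limits are reached in polynomial time by comparing observations near a fitted decision boundary.

The results are sharp in order, and we have not optimized constants or run numerical experiments. They concern binary responses with identically distributed continuous covariates. We have not determined the localization rate for dense changes whose strength lies between the conditions of Theorems 1 and 2.

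## APPENDIX

### Notation

The positive constants $c$ and $C$ may change from line to line. They depend only on $K$ in the upper bounds and are absolute in the lower bounds. A vector is called sub-Gaussian if all its unit linear forms have sub-Gaussian norm at most $C$. Since $t\ge1$, replacing $t$ by $t+C$ changes only constants. We use this when intersecting a bounded number of events.

We rely on four standard facts.

**(F1)** Normalized sums of independent centred sub-Gaussian vectors are sub-Gaussian. Let $\zeta$ be centred and sub-Gaussian, and fix $S$, $m$ and $y\ge1$. Each of the bounds
$$
\|\zeta_S\|^2\le C(\#S+y),\qquad \|\zeta\|_{(m)}^2\le C\bar\psi(m,y)
$$
holds with probability at least $1-e^{-y}$. This follows from a net argument and a union bound.

**(F2)** Let $\mathcal T=\{v:\|v\|\le1,\ \|v\|_1\le3\sqrt{s_0}\}$. If the increments $G_v-G_{v'}$ of a centred process have sub-Gaussian norm at most $b\|v-v'\|$, then $\sup_{\mathcal T}|G_v-G_0|\le Cb\sqrt{d+t}$ with probability at least $1-e^{-t}$. See Vershynin (2018, Theorems 8.5.5 and 8.6.1) and Plan & Vershynin (2013b, Lemma 2.3).

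**(F3)** For $1\le k\le q$, there is a set of $k$-sparse unit vectors in $\mathbb R^q$ with mutual distances at least $1/2$ and log-cardinality at least $ck\log(eq/k)$. Apply Massart (2007, Lemma 4.10) with sparsity $\min(k,\lfloor q/4\rfloor)$, or take two antipodal vectors if $q<4$.

**(F4)** If $u,u'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho\le1$, then $\mathbb Ef(u)f(u')\le\{\mathbb Ef(u)^{1+\rho}\}^{2/(1+\rho)}$ for $f\ge0$. This is the two-function form of hypercontractivity (Nelson, 1973).

Both $\psi$ and $\bar\psi$ increase in each argument for $s\le p$. Since $\sqrt{pL}\le p+L$, we have
$$
\psi(s,L)\le2\bar\psi(s,L)\le4(d+L)\qquad\text{for }s\le\min(2s_0,p). \tag{A1}
$$
Let $\Psi$ denote either $\psi(s_j,L_j)$ or $\bar\psi(s_j,L_j)$. For $C_0\ge1$,
$$
\Delta_j\theta_j^2\ge C_0\Psi\eta_j\quad\Longrightarrow\quad\frac{\Delta_j\theta_j^2}{\eta_j+\theta_j}\ge c\sqrt{C_0}\,\Psi. \tag{A2}
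$$
Indeed, if $\eta_j=1$ then $\theta_j\le2\eta_j$. If $\eta_j<1$ then $\Delta_j\eta_j\ge\Psi/4$ by (A1), so that $(\Delta_j\theta_j)^2\ge C_0\Psi^2/4$.

### Useful Lemmas

Lemmas 1–5 support the upper bounds and use Assumptions A and B. Lemmas 6–8 support the lower bounds.

**Lemma 1** (Bands and error rates). *Let $a$ be a unit vector and $0<h\le1$. Then $ch\le\mathbb P(|a^\top X|\le h)\le Kh$, and $X$ and $YX$ are sub-Gaussian conditionally on this event. If $Y$ follows the coefficient $w/\sigma$, with $\|w\|=1$ and $\sigma\le1$, then*
$$
c(\sigma+\|a-w\|)\le\mathbb P(Ya^\top X\le0)\le C(\sigma+\|a-w\|).
$$

*Proof.* The first two claims follow directly from (B1) and (B2). Both links satisfy $F(-x)\le e^{-x}$ for $x\ge0$. Hence the Bayes error $\mathbb EF(-|w^\top X|/\sigma)$ lies between $c\sigma$ and $K\sigma$.

Let $r=\|a-w\|>0$, and let $\mathcal D$ be the event that $a^\top X$ and $w^\top X$ differ in sign. By (B2), $\mathbb P(\mathcal D)\ge cr$. On $\mathcal D$ we have $|w^\top X|\le r|v^\top X|$ with $v=(a-w)/r$. Splitting according to the integer part of $|v^\top X|$ and using (B1) gives
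$$
\mathbb P(\mathcal D)\le\sum_{k\ge0}Kr(k+1)e^{-k^2/K^2}\le Cr.
$$
The error of $a$ is at most the Bayes error plus $\mathbb P(\mathcal D)$. It is at least the larger of the Bayes error and $\mathbb P(\mathcal D)/2$. ∎

**Lemma 2** (Preliminary fit). *There are constants $c_0\in(0,1/2]$ and $C_1\ge1/c_0$ with the following property. Suppose all of $B_1$ follows the $s_0$-sparse coefficient $w/\sigma$, and that*
$$
r:=C_1\{\sigma+(d+t)/\ell\}\le1,\qquad c_0r\le\lambda_k\sqrt{s_0}\le2c_0r .
$$
*Then $\big\|\hat b_k/\|\hat b_k\|-w\big\|\le2r$ with probability at least $1-e^{-t}$.*

*Proof.* Let $R(b)$ be the average loss in (3), let $\bar z$ be the average of $Y_iX_i$ over $B_1$, and let $z=\mathbb E\bar z$. Assumption B gives $\|z\|\le C$ and $z^\top w\ge c$. For large $C_1$, the following three statements hold together with probability at least $1-e^{-t}$.

(i) $R(w)\le Cr^2/C_1^2$. To see this, let $V=(-YX^\top w)_+$. Then
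$$
\mathbb P(V>x)\le e^{-x/(2\sigma)}\,\mathbb Ee^{-|w^\top X|/(2\sigma)}\le2K\sigma e^{-x/(2\sigma)},
$$
so $\mathbb Ee^{V/(4\sigma)}\le1+2K\sigma$. Chernoff's bound gives $R(w)\le C\sigma(\sigma+t/\ell)$.

(ii) $\sup_{v\in\mathcal T}|(\bar z-z)^\top v|\le C/\sqrt{C_1}$. This follows from (F2).

(iii) At least $c\ell r$ observations lie in the band $|w^\top X_i|\le r$. Their average loss at $w+rv$ is within $Cr/\sqrt{C_1}$ of its conditional expectation, uniformly over $v\in\mathcal T$. The count follows from Chernoff's bound. For the deviation, condition on the set of indices in the band. The loss is at most $r$ at $v=0$, and its increments are at most $r|X_i^\top(v-v')|$. Now apply Hoeffding's inequality, Lemma 1 and (F2), noting that $\ell r\ge C_1(d+t)$.

Since $w\in\mathcal T$, (ii) gives $\bar z^\top w>0$. By homogeneity, $b=(\bar z^\top w)\hat b_k$ minimizes the penalized loss on the hyperplane $\{b:\bar z^\top b=\bar z^\top w\}$. It suffices to show that $\|b-w\|\le r$.

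Suppose not, and set $v=(b-w)/\|b-w\|$. By convexity, the penalized loss at $w+rv$ is at most that at $w$. Take $C_1$ large enough that (i) gives $R(w)\le c_0r^2$. Since $\|w+rv\|_1\ge\|w\|_1+r\|v\|_1-2r\sqrt{s_0}$,
$$
R(w+rv)+\lambda_kr\|v\|_1\le3\lambda_kr\sqrt{s_0}\le6c_0r^2. \tag{A3}
$$
Thus $v\in\mathcal T$. Let $v_\perp$ be the component of $v$ orthogonal to $w$. From $\bar z^\top v=0$ and (ii),
$$
c|w^\top v|\le C\|v_\perp\|+C/\sqrt{C_1},
$$
and therefore $\|v_\perp\|\ge c$.

For a small constant $c'$, consider the event
$$
0<w^\top X<c'r,\qquad v_\perp^\top X\le-\|v_\perp\|/(4K),\qquad Y=1 .
$$
It lies in the band and has probability at least $cr$ by (B2). On it, the loss at $w+rv$ is at least $r\|v_\perp\|/(4K)-2c'r\ge cr$. Hence the conditional expectation in (iii) is at least $cr$.

Losses outside the band are nonnegative, so $R(w+rv)\ge c_*r^2$. Here $c_*$ depends only on $K$ once $C_1$ is large. Choosing $c_0<c_*/6$, and then $C_1$, contradicts (A3). ∎

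The next lemmas concern one change point satisfying Assumption C, and we drop its index $j$. Write $\beta^\pm$ and $w^\pm$ for the coefficients and directions after and before the change. Let $S^*$ be the support of $\delta=\beta^+-\beta^-$. For a band $\{|a^\top X|\le h\}$, let $\gamma^\pm$ be the conditional mean of $YX$ in the band under $\beta^\pm$, and put $\gamma=\gamma^+-\gamma^-$.

**Lemma 3** (Signal in a band). *Let $a$ be a unit vector and $h\le1$, and suppose $\sigma+\|a-w^-\|+\|a-w^+\|\le C_2h$. Then $\|\gamma_{S^*}\|\ge c\theta/h$, where $c$ depends on $K$ and $C_2$.*

*Proof.* By symmetry, assume $\|\beta^-\|=1/\sigma\le\|\beta^+\|$. We have $\gamma^\top\delta\cdot\mathbb P(|a^\top X|\le h)=2\mathcal I$, where
$$
\mathcal I=\mathbb E\big[\{F(X^\top\beta^+)-F(X^\top\beta^-)\}\,X^\top\delta\ \mathbf 1\{|a^\top X|\le h\}\big].
$$
The integrand is nonnegative. Since $\gamma^\top\delta\le\|\gamma_{S^*}\|K\theta/\sigma$, it suffices to prove $\mathcal I\ge c\theta^2/\sigma$.

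Write $\sigma\delta=b_1w^-+b_2v$, where $v\perp w^-$ is a unit vector, $b_2\ge0$ and $|b_1|\le K\theta$. Take a three-dimensional subspace containing $w^-$, $v$ and $a$. Give it orthonormal coordinates $x_1,x_2,x_3$, the first two along $w^-$ and $v$. For a small constant $\rho$, the box
$$
|x_1|\le\rho h,\qquad|x_2|\le\rho,\qquad|x_3|\le\rho
$$
lies in the ball of (B2). It also lies in the band, because $|a^\top x|\le|x_1|+C_2h\|x\|$.

Suppose first that $(w^-)^\top w^+\ge0$. Then $b_2\ge\theta/\sqrt2$. Restrict the box to $x_2\ge\rho/2$ and $|x_1|\le h':=\rho h/(10K)$. There $\sigma x^\top\delta\ge\rho\theta/4$. Put $y_0=\min(\rho\theta/4,h')$, which is at least $c\theta$ because $\theta\le C_2h$. Then
$$
\begin{aligned}
\mathcal I&\ge\frac{cy_0}\sigma\int_{-h'}^{h'}\Big\{F\Big(\frac{x_1+y_0}\sigma\Big)-F\Big(\frac{x_1}\sigma\Big)\Big\}dx_1\\
&=\frac{cy_0}\sigma\int_0^{y_0}\Big\{F\Big(\frac{y+h'}\sigma\Big)-F\Big(\frac{y-h'}\sigma\Big)\Big\}dy\ \ge\ \frac{cy_0^2}\sigma\Big\{F\Big(\frac{h'}\sigma\Big)-\frac12\Big\}.
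\end{aligned}
$$
This is at least $c\theta^2/\sigma$, since $h'/\sigma\ge c$.

Suppose instead that $(w^-)^\top w^+<0$. Then $\sqrt2<\theta\le2$, so $h\ge c$. On the part of the box where $x_1\ge\rho h/2$ and $x_2\le0$, we have $x^\top\beta^+\le0$ and $x^\top\beta^-\ge c/\sigma$. Hence $\mathcal I\ge c/\sigma$. ∎

Call a window *centred* on $\tau$ if $\tau\in B_4$ and $\Delta/1200\le\ell\le\Delta/9$. In such a window, $B_1,B_2,B_3$ follow $\beta^-$ and $B_5,B_6$ follow $\beta^+$. Moreover $t\asymp L$.

**Lemma 4** (Calibration). *Suppose $\Delta\theta\ge CL$ for a sufficiently large $C$. In a centred window, with probability at least $1-3e^{-t}$, the band chosen in Step 1 satisfies*
$$
c\theta\le h\le C(\eta+\theta),\qquad\|\gamma_{S^*}\|\ge\frac{c\theta}h,\qquad\nu\|\gamma_{S^*}\|^2\ge\frac{c\Delta\theta^2}{\eta+\theta}. \tag{A4}
$$

*Proof.* Put $a_k=\hat b_k/\|\hat b_k\|$. By Bernstein's inequality, a frequency with mean $\pi$ in $\ell$ trials is within $\pi/2+2y/\ell$ of $\pi$ with probability at least $1-2e^{-y}$. Condition on $B_1$ and apply this to $B_2$ and $B_6$ with $y=t+k+3$. By Lemma 1, with probability at least $1-e^{-t}$,
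$$
E_k\asymp\sigma+\|a_k-w^-\|+\|a_k-w^+\|+(t+k)/\ell\qquad\text{for all }k .
$$
Thus $(\hat a,h)$ satisfies the hypothesis of Lemma 3, and $h\ge c\theta$.

Let $r$ be as in Lemma 2 for the coefficient $\beta^-$. If $r>1$, then $\eta\ge c$ and $h\le1\le C\eta$. If $r\le1$, then $c_0r/\sqrt{s_0}\in[1/\ell,1/2]$, so some $k$ meets the condition of Lemma 2. For this $k$ we have $k/\ell\le\lambda_k\le r$. With probability at least $1-e^{-t}$, it follows that $h\le E_k\le C(\sigma+r+\theta)\le C(\eta+\theta)$.

Finally, $\ell h\ge c\ell\theta$ exceeds a large multiple of $t$. Lemma 1 and Chernoff's bound give $\nu\ge c\ell h$ with probability at least $1-e^{-t}$. This proves the last inequality in (A4). ∎

**Lemma 5** (The local test). *For a sufficiently large constant $A$, a window containing no change point is rejected with probability at most $e^{-t}$. In a centred window, condition on $(\hat a,h)$ and on the set of retained indices. If $\nu\|\gamma_{S^*}\|^2\ge C\psi(s,t)$ for a large $C$ depending on $A$, the window is rejected with conditional probability at least $1-e^{-t}$.*

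*Proof.* Condition as stated, in both cases. Then $U_r=\mu+\zeta_r$, where the $\zeta_r$ are independent, centred and sub-Gaussian. Here $\mu=0$ if the window has no change point, and $\mu=\sqrt\nu\,\gamma$ in a centred window.

Condition on $U_0$ and apply (F1) to $\zeta_1$. Then condition on $\zeta_1$ as well and use the sub-Gaussian tail of $\zeta_2$. With probability at least $1-e^{-t-k-1}$,
$$
|\zeta_{1,S_k}^\top\zeta_{2,S_k}|\le C\sqrt{(m_k+t+k)(t+k)}. \tag{A5}
$$
Summing over $k$ proves the first claim.

For the second claim, write $\psi=\psi(s,t)$. We find $k$ for which the threshold in (4) is at most $CA\psi$ and, with probability at least $1-e^{-t-2}$,
$$
\|\mu_{S^*}\|\le2\|\mu_{S_k}\|+C\sqrt\psi. \tag{A6}
$$
If $s\ge\sqrt{pt}$, take $k=0$. Then $S_0$ contains all coordinates, and $\sqrt{pt}+t\le C\psi$.

Otherwise let $m^*=\max(s,s^2/t)\le p$, and choose $k$ such that $m^*\le m_k\le3m^*$. Then
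$$
k+\log(ep/m_k)\le C\log\big(1+\sqrt{pt}/s\big),\qquad m_kt\le3(st+s^2),\qquad m_k\le3s^2 .
$$
These inequalities bound the threshold as required. Every entry of $U_0$ outside $S_k$ is, in absolute value, at most the root mean square of the entries inside. Therefore
$$
\|\mu_{S^*\setminus S_k}\|\le\|\zeta_{0,S^*}\|+\sqrt{s/m_k}\,\big(\|\mu_{S_k}\|+\|\zeta_0\|_{(m_k)}\big).
$$
Since $m_k\ge s$, (F1) gives (A6).

Now use (A5) and the sub-Gaussian tails of $\mu_{S_k}^\top\zeta_1$ and $\mu_{S_k}^\top\zeta_2$. The statistic in (4) is at least
$$
\|\mu_{S_k}\|^2-C\sqrt t\,\|\mu_{S_k}\|-C\psi ,
$$
with total failure probability at most $e^{-t}$. By (A6), this exceeds the threshold when $\|\mu_{S^*}\|^2/\psi$ is large enough. ∎

We now prepare the lower bounds.

**Lemma 6.** *Let $G$ be a smooth, strictly increasing distribution function with $M=\int(G'')^2<\infty$. Then*
$$
\mathcal J(G):=\int\frac{(G')^2}{G(1-G)}\le20M^{1/3}.
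$$

*Proof.* By the Cauchy–Schwarz inequality, $|G'(y)-G'(x)|\le\sqrt{M|y-x|}$. Hence $G'\ge G'(x)/2$ within distance $G'(x)^2/(4M)$ of $x$. Both $G(x)$ and $1-G(x)$ are therefore at least $G'(x)^3/(8M)$. Substituting $z=G(x)$ gives
$$
\mathcal J(G)\le2M^{1/3}\int_0^1\frac{\min(z,1-z)^{1/3}}{z(1-z)}\,dz\le20M^{1/3}.\qquad∎
$$

**Construction.** Fix a sample size $N$ and $\theta\in(0,1]$. Let $q=\lfloor(p-1)/2\rfloor\ge p/4$ and $s_1=\lfloor s_0/3\rfloor\le q$. Split the standard Gaussian covariate as $(T_i,V_i,D_i)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$, ignoring any leftover coordinate.

Let $\mathcal G$ be the set given by (F3) with $k=s_1$, so that $H:=\log\#\mathcal G\ge cd$. Put
$$
\varepsilon=\min\Big(\frac12,\frac H{12N}\Big),\qquad\omega=\sqrt{1-\varepsilon^2-\theta^2/4}\ge\frac1{\sqrt2},\qquad w^\pm=\Big(\omega,\ \varepsilon g,\ \pm\frac\theta2v\Big).
$$
Here $g$ is uniform on $\mathcal G$, and $v$ is an $s_1$-sparse unit vector. The vectors $w^\pm$ are $s_0$-sparse unit vectors at distance $\theta$.

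If each observation follows $w^+/\sigma$ or $w^-/\sigma$, we may write
$$
Y_i=\operatorname{sign}\Big(\omega T_i+\varepsilon V_i^\top g+\frac\theta2u_i+\sigma\xi_i\Big),\qquad i=1,\dots,N. \tag{A7}
$$
The variables $u_i=\pm D_i^\top v$ are independent standard normal, and the $\xi_i$ are independent with distribution function $F$. The law of $(T,V,u,Y)$ depends neither on $v$ nor on the signs. The variable $\omega T_i$ has density at most one.

The next lemma is the key step. It shows that ignorance of $g$ limits the information in the labels just as label noise of size $\varepsilon$ would.

**Lemma 7** (Unknown coefficients act as noise). *Let $\eta_0=\min(1,\sigma+d/N)$, $J\subset\{1,\dots,N\}$ and $x=\#J\cdot\theta^2/(\eta_0+\theta)$. In model (A7), the conditional mutual information satisfies*
$$
I(u_J;Y\mid T,V,u_{J^c})\le C(x+\sqrt x).
$$

*Proof.* *(a) The vector $g$ cannot be recovered.* Put $\Xi_i=\omega T_i+\theta u_i/2+\sigma\xi_i$, and let $\Phi$ be the standard normal distribution function. Since $\|g\|=1$, the pairs $(\Xi_i,Y_i)$ are i.i.d., with $\mathbb P(Y_i=y\mid\Xi_i)=\Phi(y\Xi_i/\varepsilon)$.

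Let $\mathbb P'$ be the law under which the labels are instead drawn independently with these probabilities, given all the other variables. Under $\mathbb P'$, the vector $g$ is independent of $(T,V,u,Y)$. The likelihood ratio $\varrho=d\mathbb P/d\mathbb P'$ equals $\prod_i\Phi(Y_i\Xi_i/\varepsilon)^{-1}$, $\mathbb P$-almost surely. Since $\Xi_1$ has density at most one,
$$
\mathbb E'\varrho^{3/2}=\mathbb E\varrho^{1/2}=\Big[\mathbb E\big\{\Phi(\Xi_1/\varepsilon)^{1/2}+\Phi(-\Xi_1/\varepsilon)^{1/2}\big\}\Big]^N\le(1+3\varepsilon)^N .
$$
By Hölder's inequality, every randomized estimator $\hat g$ based on $(T,V,u,Y)$ satisfies
$$
\mathbb P(\hat g=g)\le e^{2N\varepsilon}e^{-H/3}\le e^{-H/6}. \tag{A8}
$$

*(b) Reduction to one observation.* Let $\mathcal H_i=(T_k,V_k,u_k,Y_k)_{k\ne i}$. The $u_i$ are independent, and $u_i$ is independent of $(\mathcal H_i,T_i,V_i)$. The chain rule therefore gives
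$$
I(u_J;Y\mid T,V,u_{J^c})\le\sum_{i\in J}I(u_i;Y\mid T,V,u_{-i})=\sum_{i\in J}I_i,\qquad I_i:=I(u_i;Y_i\mid\mathcal H_i,T_i,V_i).
$$
For $r\ge0$, let $G_r$ be the distribution function of $-(\varepsilon V_i^\top g+\sigma\xi_i)+rZ$ given $(\mathcal H_i,V_i)$, where $Z$ is an independent standard normal variable. Let $\mathsf h$ be the binary entropy function. Given $(\mathcal H_i,V_i)$ and $\omega T_i=y$, the information between $u_i$ and $Y_i$ is
$$
\mathsf h\{G_{\theta/2}(y)\}-\mathbb E_{u_i}\mathsf h\{G_0(y+\theta u_i/2)\}.
$$
Let $W$ be a Brownian motion. The process $z\mapsto G_{\sqrt{\theta^2/4-z}}(y+W_z)$ is a bounded martingale on $[0,\theta^2/4]$, and $\mathsf h''(z)=-1/\{z(1-z)\}$. By Itô's formula and localization, the last display equals
$$
\int_0^{\theta/2}r\ \mathbb E_W\Big[\frac{(G_r')^2}{G_r(1-G_r)}\big(y+W_{\theta^2/4-r^2}\big)\Big]dr .
$$
Integrate over $y$, using that $\omega T_i$ has density at most one. Lemma 6 and Jensen's inequality yield
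$$
I_i\le20\int_0^{\theta/2}r\,(\mathbb EM_r)^{1/3}\,dr,\qquad M_r=\int(G_r'')^2. \tag{A9}
$$

*(c) Smoothness of the projected posterior.* Convolution with a probability measure does not increase the $L^2$ norm. Hence $M_r\le C\min(r^{-3},\sigma^{-3})$.

For a third bound, let $g'$ be a conditionally independent copy of $g$ given $\mathcal H_i$. The vector $V_i$ is standard Gaussian and independent of $(\mathcal H_i,g,g')$. Plancherel's theorem, followed by averaging over $V_i$, gives
$$
\mathbb EM_r\le\frac1{2\pi}\int z^2e^{-r^2z^2}\,\mathbb E\exp\big(-z^2\varepsilon^2\|g-g'\|^2/2\big)\,dz\le C\big\{\varepsilon^{-3}+r^{-3}\,\mathbb P(g'=g)\big\}.
$$
The last step uses the separation of $\mathcal G$. Since $g'$ is a randomized estimator of $g$, (A8) applies to it. Substituting the three bounds in (A9), we obtain
$$
I_i\le C\min\Big\{\theta,\ \frac{\theta^2}\sigma,\ \frac{\theta^2}\varepsilon+\theta e^{-H/18}\Big\}.
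$$

*(d) Summation.* We have $\eta_0+\theta\le C\max(\theta,\sigma,\varepsilon)$. If the maximum is $\theta$ or $\sigma$, then $\sum_{i\in J}I_i\le Cx$. If it is $\varepsilon$, then $\#J\,\theta^2/\varepsilon\le Cx$. Since $N\varepsilon\le H$,
$$
\#J\,\theta e^{-H/18}\le(\#J\,\theta^2/\varepsilon)^{1/2}(N\varepsilon)^{1/2}e^{-H/18}\le C\sqrt x.\qquad∎
$$

Now draw $v$ at random, independently of $g$. Let $P_m$ be the resulting law of the $N$ observations when the first $N-m$ follow $w^+/\sigma$ and the last $m$ follow $w^-/\sigma$.

**Lemma 8** (Overlap). *Assume the condition of Theorem 3(2) with $c_1$ sufficiently small, and let $3\Delta\le N\le6\Delta$. There are a distribution on $\min(s,s_1)$-sparse unit vectors $v$ and an integer $m\in[N/3,2N/3]$ such that*
$$
\int\min(dP_0,dP_m)\ge\min(1/2,\ 6e^{-L}).
$$

*Proof.* Note that $L>1$.

*Case 1: $L\ge\min(\Delta,d+\sigma\Delta)$.* We claim that $N\theta\le C\sqrt{c_1}L$. If $L\ge\Delta$, this follows from $\theta\le\sqrt{c_1}$. If $L\ge d+\sigma\Delta$, it follows from $\psi\le8L$ and $\eta\le2L/\Delta$.

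Take any admissible $v$ and $m$, and couple $P_0$ and $P_m$ through the same $g$, covariates and noise. Given $g$, the labels disagree independently, each with probability at most $\theta$. The overlap is thus at least $(1-\theta)^N\ge\exp(-C\sqrt{c_1}L)$. This suffices for small $c_1$.

*Case 2: $L<\min(\Delta,d+\sigma\Delta)$.* Now $\eta\le12\eta_0$. Since $\psi\ge1$, Lemma 7 gives
$$
I:=I(u;Y\mid T,V)\le C\sqrt{c_1}\,\psi. \tag{A10}
$$

*The distribution of $v$.* Let $s'=\min(s,s_1,\lceil\sqrt{qL}\rceil)$. Form $s'$ disjoint groups of $\lfloor q/s'\rfloor$ coordinates. Choose one coordinate uniformly from each group and give it the value $1/\sqrt{s'}$.

For an independent copy $v'$, put $\rho=v^\top v'\in[0,1]$. Then $s'\rho$ is binomial with $s'$ trials and success probability at most $2s'/q$. For any $\Lambda>0$,
$$
\mathbb Ee^{2\Lambda\rho}\le\min\Big[e^{2\Lambda},\ \exp\Big\{\frac{2s'^2}q\big(e^{2\Lambda/s'}-1\big)\Big\}\Big].
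$$
Let $\kappa\in(0,1/24]$ be an absolute constant, fixed below, and define
$$
2\Lambda=\max\Big\{\kappa L,\ s'\log\Big(1+\frac{\kappa qL}{2s'^2}\Big)\Big\}.
$$
Then $\mathbb Ee^{2\Lambda\rho}\le e^{\kappa L}$.

We also have $\Lambda\ge c\kappa\psi$. Indeed, $s'\le2\sqrt{qL}$ and $p\le4q$, so the second term in the maximum is at least $(\kappa/8)\,s'\log(1+\sqrt{pL}/s')$. The function $y\mapsto y\log(1+\sqrt{pL}/y)$ is increasing, concave and at most $\sqrt{pL}$. Finally, $s'\ge\min(s,\sqrt{pL})/10$.

*A truncated second moment.* Let $Q$ be the law under which $(T,V,Y)$ has its marginal distribution in (A7), while the matrix $D$ with rows $D_i^\top$ is independent of it and standard Gaussian. Put
$$
f(u)=\frac{\mathbb P(Y\mid T,V,u)}{\mathbb P(Y\mid T,V)},\qquad\bar f=f\,\mathbf 1\{f\le e^\Lambda\}.
$$
For each $(T,V,Y)$, the function $f$ has Gaussian mean one. Moreover,
$$
\Gamma:=dP_0/dQ=\mathbb E_vf(Dv)\ \ge\ \bar\Gamma:=\mathbb E_v\bar f(Dv).
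$$
We have $\mathbb E_Q\bar\Gamma=1-\pi$, where $\pi=\mathbb P(\log f>\Lambda)$ is computed in model (A7). In that model $\mathbb E\log f=I$. The mean of the negative part of $\log f$ is at most the corresponding total variation distance, hence at most $\sqrt{I/2}$ by Pinsker's inequality. By Markov's inequality and (A10),
$$
\pi\le\frac{I+\sqrt{I/2}}\Lambda\le\frac1{64}
$$
once $c_1$ is small relative to $\kappa$.

Under $Q$, the vectors $Dv$ and $Dv'$ have cross-covariance $\rho I_N$. The Gaussian mean of $\bar f^{1+\rho}$ is at most $e^{\rho\Lambda}$. Thus (F4) gives
$$
\mathbb E_Q\bar\Gamma^2\le\mathbb Ee^{2\Lambda\rho}\le e^{\kappa L}. \tag{A11}
$$

For $\varsigma\in\{-1,1\}^N$, let $R_\varsigma$ multiply each $D_i$ by $\varsigma_i$. This map preserves $Q$. Also $dP_m/dQ=\Gamma\circ R_\varsigma$ when $\varsigma$ is negative exactly in its last $m$ entries.

*Large $L$.* Let $\mathcal A=\{\Gamma\ge1/2\}$. The Cauchy–Schwarz inequality gives $3/4\le\mathbb E_Q\bar\Gamma\le1/2+\{e^{\kappa L}Q(\mathcal A)\}^{1/2}$. Hence $Q(\mathcal A)\ge e^{-\kappa L}/16$.

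The product of two independent uniform sign vectors is uniform. For uniform $\varsigma$, it follows that
$$
\mathbb E_\varsigma Q(\mathcal A\cap R_\varsigma\mathcal A)=\mathbb E_Q\big(\mathbb E_\varsigma\mathbf 1_{R_\varsigma\mathcal A}\big)^2\ge Q(\mathcal A)^2\ge\frac{e^{-L/12}}{256}.
$$
Both $Q$ and $\Gamma$ are invariant under permutations of the observations. So $Q(\mathcal A\cap R_\varsigma\mathcal A)$ depends only on the number of negative signs. By Hoeffding's inequality, this number falls outside $[N/3,2N/3]$ with probability at most $2e^{-N/18}\le2e^{-L/6}$. Consequently some $m\in[N/3,2N/3]$ satisfies
$$
\int\min(dP_0,dP_m)\ge\frac12\Big(\frac{e^{-L/12}}{256}-2e^{-L/6}\Big).
$$
This is at least $6e^{-L}$ for all $L\ge L_0$, where $L_0$ is an absolute constant not depending on $\kappa$.

*Bounded $L$.* Fix $\kappa$ so that $e^{\kappa L_0}\le1+1/32$. For $L<L_0$ and every $m$, (A11) gives
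$$
\mathrm{TV}(P_m,Q)=\mathbb E_Q(1-\Gamma)_+\le\{\mathbb E_Q(1-\bar\Gamma)^2\}^{1/2}\le(e^{\kappa L}-1+2\pi)^{1/2}\le\frac14 .
$$
The overlap of $P_0$ and $P_m$ is then at least $1/2$. ∎

### Proofs of the Theorems

*Proof of Theorem 1.* Summing over all windows,
$$
\sum e^{-t}\le\sum_\ell\frac{2n}\ell\cdot\frac{\alpha^2\ell^2}{16n^2}\le\frac\alpha{24}. \tag{A12}
$$
A window is centred on at most one change point. Suppose that this point satisfies Assumption C and (5). For large $C_0$, (A2) and Lemmas 4 and 5 show that the window is rejected with probability at least $1-4e^{-t}$. By Lemma 5 and (A12), with probability at least $1-\alpha/6$, all such windows are rejected and no window without a change point is rejected. This proves part 1.

Let $\tau_j$ satisfy the conditions of part 2. By (A2), $\Delta_j\ge1200$ for large $C_0$. There is therefore a centred window with $\ell\le\Delta_j/600$, and it is rejected. Either it is reported, or it meets a reported window of no greater length.

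In both cases, some reported window of length at most $\Delta_j/100$ lies within $\Delta_j/50$ of $\tau_j$. By part 1 it contains a change point, which must be $\tau_j$. Reported windows are disjoint, so the last assertion follows. ∎

*Proof of Theorem 2.* By (A1), the conditions of Theorem 1 hold after enlarging $C_0$. Put $r_m=(A/4)\{\bar\psi(m,t)/\nu\}^{1/2}$. Call a centred window *good* if (A4) holds and
$$
\|\bar Z^\pm-\gamma^\pm\|_{(m)}\le r_m\qquad\text{for all }m\le p .
$$
Apply (F1) with $y=t+m+1$ and sum over $m$. For large $A$, the displayed condition fails with probability at most $e^{-t}$. Goodness does not depend on the data in $B_4$.

Let $\mathcal E$ be the intersection of the event in the preceding proof with the event that all centred windows are good. By (A12), $\mathbb P(\mathcal E)\ge1-\alpha$.

On $\mathcal E$ we have $|\tilde\tau_j-\tau_j|\le\Delta_j/200$, so every estimated spacing is within one percent of the true one. Algorithm 2 therefore chooses $\ell\in[\Delta_j/21,\Delta_j/9]$. Since $\ell/4+\Delta_j/200<\ell/2$, its window is centred on $\tau_j$. The number of windows centred on $\tau_j$ is bounded by an absolute constant. It thus suffices to treat one fixed window, conditionally on the data outside $B_4$, when that window is good.

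Drop the index $j$ and put $G=\hat v^\top(\bar Z^+-\bar Z^-)$. By (A2) and (A4), $12r_s\le\|\gamma_{S^*}\|$ for large $C_0$. The choice of $\hat m$ gives
$$
G-4r_{\hat m}\ge\|\bar Z^+-\bar Z^-\|_{(s)}-4r_s\ge\|\gamma_{S^*}\|-6r_s\ge\|\gamma_{S^*}\|/2 .
$$
Given that $X_i$ lies in the band, the mean of $\phi_i$ after the change is at least $G/2-r_{\hat m}\ge c\theta/h$. Before the change it is at most $-c\theta/h$. In both cases the centred variable is sub-Gaussian.

The band has probability at least $ch$, and $\theta/h\le C$. For $\lambda$ equal to a small multiple of $\theta/h$, we obtain
$$
\mathbb Ee^{-\lambda\phi_i}\le1-ch(\theta/h)^2\le e^{-c\theta^2/h}\qquad(i\in B_4,\ i>\tau).
$$
If $\hat\tau\ge\tau+r$, then $\sum_{\tau<i\le\tau+k}\phi_i\le0$ for some $k\ge r$. By the maximal inequality for the nonnegative supermartingale $\exp(-\lambda\sum_{\tau<i\le\tau+k}\phi_i)$, this has probability at most $e^{-cr\theta^2/h}$. The same argument applies to the left of $\tau$. Since $h\le C(\eta+\theta)$, the theorem follows. ∎

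*Proof of Theorem 3.* For part 1, run Algorithm 1 with $\alpha=1/10$. Assumption C holds because all norms are equal. By monotonicity, every undisclosed change point satisfies (5). Add the number of disclosed change points to the number of reported windows containing none of them. On the event of Theorem 1, this sum is $\tilde k$.

For part 2, divide $(0,n]$ into $M=\lfloor n/(3\Delta)\rfloor\ge e^L/6$ intervals with lengths in $[3\Delta,6\Delta]$. On the $b$th interval, toss an independent fair coin $\chi_b\in\{0,1\}$. Use the law $P_0$ of Lemma 8 if $\chi_b=0$, and the law $P_m$ if $\chi_b=1$. Draw $(g,v)$ independently for each interval.

Multiply the first coefficient on the $b$th interval by $(-1)^b$. This leaves the overlaps unchanged. The $M-1$ boundaries between intervals become change points with $\theta_j\ge2\omega>1$, and we disclose them. Every resulting problem belongs to $\mathcal P(\theta)$, and $\tilde k=M-1+\sum_b\chi_b$.

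By Lemma 8, the two laws on each interval share a common mixture component of weight $a=\min(1/2,1/M)$. We can therefore generate the data by first marking each interval independently with probability $a$, and drawing the marked intervals from their common components.

With probability $1-(1-a)^M\ge1/2$, some interval is marked. Its coin is then independent of the data and of all the other coins. Given this, any estimator of $\tilde k$ is wrong with probability at least $1/2$. Hence $\mathcal R(\theta)\ge1/4$. ∎

*Proof of Theorem 4.* Use the construction with $N=n$ and with $v$ equal to the first coordinate vector. Let
$$
\tau=\lfloor n/3\rfloor,\qquad r=\big\lfloor c\min\{n,(\eta_0+\theta)/\theta^2\}\big\rfloor,\qquad J=(\tau,\tau+r],
$$
where $c\le1/3$. We may assume $r\ge1$. Let $P$ and $P'$ be the laws, averaged over $g$, with a change from $w^+/\sigma$ to $w^-/\sigma$ at $\tau$ and at $\tau+r$, respectively.

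Under either law, replace $(D_{i1})_{i\in J}$ by independent standard normal variables, keeping the labels. Both replacements produce the same law $Q$, because the distribution of $(T,V,u,Y)$ in (A7) does not depend on the signs. Furthermore,
$$
\mathrm{KL}(P\,\|\,Q)=\mathrm{KL}(P'\,\|\,Q)=I(u_J;Y\mid T,V,u_{J^c}).
$$
By Lemma 7, this is at most $1/8$ for small $c$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(P,P')\le1/2$.

The events $\{|\hat\tau-\tau|<r/2\}$ and $\{|\hat\tau-\tau-r|<r/2\}$ are disjoint. So under $P$ or under $P'$, the error is at least $r/2$ with probability at least $1/4$. The same then holds for some fixed value of $g$. ∎
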